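# The Price of Reusing Trajectories after Stable-Prefix Release in Expert-Level Private Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma et al. (2025) protect the experts behind an offline reinforcement learning dataset in two stages. They release trajectory prefixes on which many experts agree, train on the remaining tails with differential privacy, and add the two privacy budgets. We show that this end-to-end guarantee is false in general. For a two-step MDP and a linear loss, the final parameters reveal one expert's policy with probability tending to one.

We then determine, up to polylogarithmic factors, how much the budget of a black-box second stage must shrink once the prefixes are public. Let $m$ experts each log a Poisson number of trajectories with mean $N$, and let $c$ be the stability threshold times the minimum action probability. The factor is $\min\{N,\sqrt{mN/c}\}$ for their first stage. It is at least $\min\{N,m/c\}$ for **every** first stage that releases half of the stable prefixes, and we attain this bound. These rates assume at least logarithmic $N$, a threshold between a polylogarithmic multiple of theirs and a small multiple of $m$, and a minimum action probability between the inverse horizon and an inverse logarithm.

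## 1 INTRODUCTION

Expert-level privacy asks that a policy learned from logged trajectories reveal little about any one behavioural policy. Sharma et al. (2025) propose to cut each trajectory in two. The prefix is *stable*, meaning that many experts could have produced it, and it is used without noise. The tail goes to expert-level DP-SGD. Their Theorem 5.6 states that stages with budgets $\varepsilon_1$ and $\varepsilon_2$ together cost $\varepsilon_1+\varepsilon_2$.

However, the two stages are private for different reasons. The first hides an expert in the sampling noise of the other experts' logs. The second is allowed to measure those same logs accurately, so it can reveal the noise on which the first relied. We ask how much is lost in this way, and how much a better first stage could recover.

**Contributions:** Write $\Gamma$ for the factor by which the second budget must be smaller than the overall budget. Additive composition would give $\Gamma=O(1)$.

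- We give a counterexample to the end-to-end theorem. It runs the published algorithms and uses only their final parameters (Theorem 5.1).
- Under Assumption 3.3, we prove that $\Gamma=\tilde\Omega(\min\{N,m/c\})$ for every first stage that releases half of the stable prefixes. This holds even if the first stage knows the MDP and coordinates all its cuts (Theorem 5.4).
- Under the same assumption, we show that the original first stage has $\Gamma=\tilde\Theta(\min\{N,\sqrt{mN/c}\})$. Where this is suboptimal, a new balancing step attains the lower bound (Corollary 5.7).

For example, take $N=m^a$ with $0<a<1$, constant $\varepsilon$, and $c=\tilde\Theta(\sqrt{mN})$ as in the original calibration. Up to logarithms, we obtain the following.

| First stage | Factor $\Gamma$ |
|---|---|
| Sharma et al. | $m^{\min\{a,(1+a)/4\}}$ |
| Best possible | $m^{\min\{a,(1-a)/2\}}$ |

Up to $N\approx m^{1/3}$, every such design therefore pays a factor nearly linear in the number of trajectories per expert.

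**Note on Scope:** We do not dispute the privacy of the first stage alone. Our counterexample processes many more trajectories than there are experts, so it says nothing about the experiments of Sharma et al., which process at most 100. The general lower bound concerns guarantees that cover all private second stages, and a particular second stage may do better. Giving the second stage fresh logs instead of the tails restores additive composition.

## 2 RELATED WORK

**Failure of Composition:** The closest earlier result is by Li et al. (2012, Section 2.6). They show that privacy obtained from sampling need not compose with differential privacy (DP), using a mechanism that XORs a secret with a majority bit. They also recommend fresh samples as the remedy. Related failures are known for anonymization (Ganta et al., 2008) and for Pufferfish privacy, where Bai et al. (2026) give conditions for linear composition. The qualitative phenomenon is thus known. Our contribution is to exhibit it in stable-prefix release, prove that no useful release avoids it, and find its size.

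**Exact Statistics and Couplings:** After an exact statistic is published, one can apply group privacy among the datasets consistent with it (Kifer and Machanavajjhala, 2011; Cho and Awan, 2024). Song et al. (2017) obtain distributional guarantees through couplings. Our upper bounds follow these principles. The work lies in constructing couplings that change few experts.

**Other Techniques:** Our lower bound uses random signatures and the removal of one participant, as in fingerprinting arguments (Bun et al., 2014). It also clips statistics to their concentration intervals, as in user-level estimation (Levy et al., 2021). One upper bound averages independent likelihood ratios, an idea from amplification by shuffling (Balle et al., 2019).

## 3 PRELIMINARIES

### 3.1 Offline RL and Stable Prefixes

We consider MDPs with finitely many actions and horizon $L$. An expert set is an indexed family $\Pi=(\pi_j)$ of policies, each giving every action probability at least $p$. For a prefix $v=(s_1,a_1,\dots,s_k,a_k,s_{k+1})$, put

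$$\mathrm{count}_v(\Pi)=\sum_j\prod_{h\le k}\pi_j(a_h\mid s_h).$$

We call $v$ *$x$-stable* if its count is at least $x$. Counts never increase along a trajectory.

The *cut rule* of Sharma et al. (Algorithms 1 and 2) has parameters $\varepsilon',\delta'$ and sets

$$c=\frac{e^{\varepsilon'}}{e^{\varepsilon'}-1}\in\Big[\frac1{\varepsilon'},\frac1{\varepsilon'}+1\Big],\qquad \theta=\frac cp .$$

For each trajectory it draws $\hat\theta=\theta+(4/\varepsilon')\ln(1/\delta')+\mathrm{Lap}(2/\varepsilon')$. It tests prefixes of increasing length, passing one if its count plus fresh $\mathrm{Lap}(4/\varepsilon')$ noise exceeds $\hat\theta$. The cut $\kappa$ is the number of passes before the first failure.

The algorithm **DataRelease** applies this rule to $T$ trajectories and releases their prefixes of length $\kappa$. Its published calibration is $\varepsilon'=\varepsilon_1/\sqrt{32T\ln(2/\delta_1)}$ and $\delta'=\delta_1/(2TL)$.

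### 3.2 Differential Privacy

Laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$, and vice versa. A chain of $(\varepsilon_h,\delta_h)$-close laws has endpoints that are $(\sum\varepsilon_h,\ e^{\sum\varepsilon_h}\sum\delta_h)$-close.

A procedure is *$(\varepsilon,\delta)$-private* if adding one expert gives an $(\varepsilon,\delta)$-close output law. As in the proofs of Sharma et al., probabilities include the randomness of the logs. Privacy for fixed neighbouring datasets implies this notion, so our negative results also apply to that reading.

We use two published facts about the cut rule.

- **(F1)** For a fixed trajectory, adding an expert changes the probability of each cut by a factor within $e^{\pm\varepsilon'}$ (Dwork and Roth, 2014, Theorem 3.23). Note that $e^{\varepsilon'}-1=1/(c-1)$.
- **(F2)** A prefix with count below $\theta$ passes its test with probability less than $\delta'$ (Sharma et al., Lemma 5.2).

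### 3.3 Problem Setup

The counterexample uses exactly $N$ trajectories per expert. Everywhere else, each expert independently logs $\mathrm{Poisson}(N)$ trajectories, all of them are processed, expert sets have between $m/2$ and $m$ members, and $T=mN$. This is the Poisson version of the independent draws that Sharma et al. analyse.

**Definition 3.1 (First stage).** A *first stage* is any randomized rule that sees the MDP, the policies and the logs, and chooses a cut $\kappa\in\{0,\dots,L\}$ for each trajectory. It publishes the multiset $D_{\rm stable}$ of nonempty prefixes, without authors. It is *useful* if, for every MDP and $\Pi$, the expected number of trajectories whose longest $2\theta$-stable prefix is released in full is at least $N|\Pi|/2$.

Let $U_j$ be the multiset of expert $j$'s nonempty tails, with $U_j=\emptyset$ for an absent expert. A *second stage* takes $D_{\rm stable}$ and $(U_j)_j$ as input. It is $\varepsilon_2$-DP if, for each fixed $D_{\rm stable}$, changing one $U_j$ arbitrarily gives an $(\varepsilon_2,0)$-close output law. The *transcript* consists of $D_{\rm stable}$ and this output.

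**Definition 3.2 (Reuse factor).** Fix a target $(\varepsilon,\delta)$ and a first stage. Let $\varepsilon_2^*$ be the supremum of those $\varepsilon_2$ for which the transcript is $(\varepsilon,\delta)$-private for all MDPs and all $\varepsilon_2$-DP second stages. The *reuse factor* is $\Gamma=\varepsilon/\varepsilon_2^*$. It is infinite if no positive $\varepsilon_2$ qualifies.

**Assumption 3.3.** We have $0<\varepsilon\le1$, $0<\delta\le1/m$ and $\delta'=\delta/(100TL)$. With $\Lambda=\ln(TL/\delta)$ and a sufficiently large absolute constant $C_0$,

$$N\ge C_0\Lambda,\qquad c\ge \frac{C_0\Lambda^3\sqrt T}{\varepsilon},\qquad C_0\Lambda\le\frac1p\le L,\qquad m\ge C_0\theta .$$

The lower bound on $c$ is the published calibration up to powers of $\Lambda$. The assumption implies $c\le m\le T\le m^2$ and $\varepsilon\ge1/m$.

It holds for large $m$ when $N=m^a$ with $0<a<1$, $\varepsilon=1$, $\delta=1/m$, $L=1/p=\lceil\ln^2m\rceil$ and $c=\sqrt T\ln^4m$.

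We put $t=10\Lambda$. Tildes hide polylogarithmic factors.

## 4 ALGORITHM

Our first stage divides the experts into small random groups. It thins each group's output until all groups release nearly the same distribution. Adding an expert can then be absorbed within a single group.

The *label* $y$ of a cut trajectory consists of $\kappa$, the prefix of length $\kappa$, and the next action if $\kappa<L$. Let $w_j(y)\in[0,1]$ be the product of the probabilities that $\pi_j$ gives to the actions in $y$. Write

$$W(y)=\sum_jw_j(y),\qquad W_S(y)=\sum_{j\in S}w_j(y).$$

**Algorithm 1: BalancedRelease**

1. Cut every trajectory with the cut rule.
2. Assign each expert independently and uniformly to one of $G=\lfloor c/(100t)\rfloor$ groups.
3. For each trajectory with label $y$ and author in group $S$, independently keep the cut with probability
$$\rho=\min\Big\{0.9,\ \frac{3W(y)}{4G\,W_S(y)}\Big\}.$$
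Otherwise reset its cut to $0$.
4. Publish the nonempty prefixes.

Like DataRelease, this algorithm only evaluates the policies along logged trajectories.

## 5 PRIVACY ANALYSIS

We give the statements and main ideas here. Full proofs are in Appendix A.

The published second stage is **Selective DP-SGD** (Sharma et al., Algorithms 3 and 4). Each step is randomly chosen to be one of two kinds. A noiseless step uses a batch of transitions from $D_{\rm stable}$. A noisy step samples experts, takes one uniformly random tail transition from each, clips the gradients and adds Gaussian noise.

With $R$ noisy steps in expectation, we allow any noise multiplier $\sigma\le\sqrt R\,\mathrm{polylog}(m)$. For fixed $\varepsilon_2$ and inverse-polynomial $\delta_2$, this covers the standard Gaussian calibration, even with no credit for subsampling.

**Theorem 5.1.** *Fix $\varepsilon_1,\varepsilon_2>0$ and let $\delta_1,\delta_2\in[m^{-10},1/m]$. There are an MDP with two actions and $L=2$, a linear loss, hyperparameters, and two sets of $m$ experts differing in one policy, with the following property. After DataRelease with its published calibration and Selective DP-SGD, the final parameters identify the expert set with probability $1-o(1)$ as $m\to\infty$.*

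*Consequently, for any fixed $\varepsilon<\infty$ and $\delta<1/2$, the pipeline is not $(\varepsilon,\delta)$-private for large $m$.*

*Proof Sketch:* The noiseless steps reveal a sum over all logs. The noisy steps reveal almost the same sum, except that one unusual expert receives very little weight. Subtracting isolates that expert.

**All remaining results use the Poisson model and Assumption 3.3.** We write $P\approx_aQ$ for $(a,\delta/100)$-closeness.

**Lemma 5.2.** *Let $\mu$ be a finite measure, $|g|\le b\le1/2$ and $v=\int g^2d\mu$. Let $\mathcal L$ be the likelihood ratio of the Poisson process with intensity $(1+g)\mu$ to the one with intensity $\mu$. Then $\mathbb E_\mu\mathcal L^2=e^v$. Under either law, with probability at least $1-2e^{-t}$,*

$$|\ln\mathcal L|=O(v+\sqrt{vt}+bt).$$

*In particular, if $\mu$ has mass at most $2T$ and $b\le10/c$, the laws are $(\varepsilon/20,2e^{-t})$-close.*

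The *truncated rule of $\Pi$* applies the cut rule of $\Pi$, but never goes beyond the longest $\theta$-stable prefix. By *cut logs* we mean all trajectories together with their authors and cuts.

**Lemma 5.3.** *Let $\Pi^+=\Pi\cup\{\pi_0\}$.*

1. *The cut rule releases the longest $2\theta$-stable prefix of any trajectory with probability at least $0.99$. Hence DataRelease is useful.*
2. *Replacing the cut rule by the truncated rule of $\Pi$ changes the cut logs of $\Pi$ by one $\approx_0$ step. It changes those of $\Pi^+$ by one $\approx_{\varepsilon/20}$ step and one $\approx_0$ step.*
3. *Under the truncated rule of $\Pi$, the labels of the experts $j\in\Pi^+$ are independent Poisson processes with intensities $Nw_j\lambda$, for a common measure $\lambda$. Moreover $\int w_j\,d\lambda=1$, and $W=\sum_{j\in\Pi}w_j\ge c$ holds $\lambda$-almost everywhere.*

**Theorem 5.4 (Lower bounds).**

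*(a) Every useful first stage has $\Gamma=\Omega(\min\{N/\Lambda,\ m/c\})$.*

*(b) DataRelease has $\Gamma=\Omega(\min\{N/\Lambda,\ \sqrt{T/(c\Lambda)}\})$.*

*Proof Sketch:* An expert's signature is a popular path together with a time at which to leave it. There are about $m/\theta$ paths and $1/p$ times, hence about $m/c$ signatures. The total number of prefixes matching a target's signature is public. Other experts match it rarely, so their share can be measured with little noise and subtracted.

**Theorem 5.5.** *DataRelease has $\Gamma=O(\min\{N,\ \Lambda^2\sqrt{T/c}\})$.*

*Proof Sketch:* We hand the added expert's prefixes to a few other experts, which leaves $D_{\rm stable}$ unchanged. Each handover is small compared with the recipient's sampling noise, and the recipient is random. Group privacy then pays only for the recipients.

**Theorem 5.6.** *BalancedRelease is useful and has $\Gamma=O(\Lambda m/c)$.*

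Choosing the better of the two first stages gives the full characterization.

**Corollary 5.7.** *DataRelease has reuse factor $\tilde\Theta(\min\{N,\sqrt{mN/c}\})$. The optimal reuse factor among useful first stages is $\tilde\Theta(\min\{N,m/c\})$.*

The upper bounds use the second stage only through group privacy. They therefore extend to $(\varepsilon_2,\delta_2)$-DP second stages, with $O(m\delta_2)$ added to $\delta$.

## 6 CONCLUSION

Publishing stable prefixes makes later analysis of the same logs more costly. Under Assumption 3.3, no useful choice of cuts removes this cost, and balancing across small groups, where needed, minimizes it up to logarithms. We leave open the exact logarithmic factors, the case of smaller thresholds, and the best guarantees for specific learners such as CQL and BCQ.

## References

- J. Bai, G. He, X. Gu, D. Kifer, K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.
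- B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Y. H. Cho, J. Awan. Formal privacy guarantees with invariant statistics. arXiv:2410.17468, 2024.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- S. R. Ganta, S. Kasiviswanathan, A. Smith. Composition attacks and auxiliary information in data privacy. KDD, 2008.
- D. Kifer, A. Machanavajjhala. No free lunch in data privacy. SIGMOD, 2011.
- D. Levy et al. Learning with user-level privacy. NeurIPS, 2021.
- N. Li, W. Qardaji, D. Su. On sampling, anonymization, and differential privacy. ASIACCS, 2012. Section numbers refer to arXiv:1101.2604.
- N. Sharma, V. Vinod, A. Thakurta, A. Agarwal, B. Balle, C. Dann, A. Raghuveer. Preserving expert-level privacy in offline reinforcement learning. TMLR, 2025. arXiv:2411.13598.
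- S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. SIGMOD, 2017.

## A Theorem Proofs

We use the standard marking and thinning properties of Poisson processes. We also use the bound $\Pr[X>B]\le2^{-B}$, valid for binomial or Poisson $X$ when $B\ge6\,\mathbb EX$.

### A.1 Proof of Theorem 5.1

**Instance.** Let $N=\lceil m^{2/3}\rceil$ and $T=mN$, so that every trajectory is processed. The published calibration gives $c=\tilde\Theta(m^{5/6})$. Set $p=4c/m=\tilde\Theta(m^{-1/6})$, so that $\theta=m/4$.

The MDP starts at $o$, where action $a\in\{0,1\}$ leads to state $s^a$. One more action ends the episode, and all rewards equal 1. To make trajectories distinct, one may attach to the states a continuous random tag that the policies and loss ignore.

An *ordinary* expert acts uniformly at $o$, and plays 1 with probability $p$ at both $s^0$ and $s^1$. A *special* expert differs only by playing 1 with probability $1-p$ at $s^1$. Let $\Pi_0$ consist of $m$ ordinary experts. Obtain $\Pi_1$ by replacing one of them with a special expert.

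**First stage.** Under either set, one-step prefixes have count $m/2$. Two-step prefixes ending in action 0 have count at least $(m-1)(1-p)/2$. Those ending in action 1 have count at most $(mp+1)/2$.

With probability $1-o(1)$, the threshold offset and all Laplace variables are $O(c\log m)=o(m)$. The tails are then exactly the transitions $(s^0,1)$ and $(s^1,1)$.

Let $n_j$ be the number of tails of expert $j$. Let $X_j$ be the number of type $(s^1,1)$ minus the number of type $(s^0,1)$. Since $Np=\tilde\Theta(\sqrt m)$, all $n_j\ge Np/2$ with probability $1-o(1)$.

**Second stage.** Use $\phi\in\mathbb R^6$, initialized at zero, with loss $-r\phi_{s,a}$ on a transition $(s,a,r,s')$. Take learning rate and clipping norm 1, and batch size $m$. Put $K=m^4$ and $R=m^7$. Run $(K+1)R$ steps, each noisy with probability $1/(K+1)$.

Let $f$ be the empirical state-action distribution of $D_{\rm stable}$, and $f_j$ that of $U_j$. Given the data, the updates are independent. Apart from the Gaussian noise, their coordinates lie in $[0,1]$. Chebyshev's inequality gives

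$$\frac\phi R=Kf+\frac1m\sum_jf_j+O_P\Big(\sqrt{K/R}+\frac{\sigma}{m\sqrt R}\Big),$$

and the error term is $\tilde O_P(1/m)$.

**Test.** The support of $f$ is disjoint from those of the $f_j$. So $\phi/(KR)$ estimates the four entries of $f$ to within $\tilde O_P(m^{-5})$. These entries are fractions with denominator at most $2T\le2m^2$, so rounding recovers them exactly with probability $1-o(1)$.

Exactly $T$ stable transitions start at $o$. We therefore recover all four stable counts, and with them

$$\sum_jX_j=[\#(o,1)-\#(s^1,0)]-[\#(o,0)-\#(s^0,0)].$$

From $\phi$ alone we can thus compute

$$\Delta=\frac1N\sum_jX_j-\frac{pm}R(\phi_{s^1,1}-\phi_{s^0,1})=\sum_jX_j\Big(\frac1N-\frac p{n_j}\Big)+\tilde O_P(p).$$

For an ordinary expert, $n_j\sim\mathrm{Bin}(N,p)$, and given $n_j$ the variable $X_j$ is a sum of $n_j$ uniform signs. Its summand, restricted to the event $n_j\ge Np/2$, has mean zero and second moment

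$$\mathbb E\Big[\frac{(n_j-Np)^2}{N^2n_j}\,\mathbf 1\{n_j\ge Np/2\}\Big]\le\frac2{N^2}.$$

These summands are independent and $m/N^2\to0$, so their total tends to zero in probability. For the special expert, $X_j/N\to1/2$ in probability and $p|X_j|/n_j\le p\to0$. Thus $\Delta\to0$ under $\Pi_0$, and $\Delta\to1/2$ under $\Pi_1$.

Finally, $\Pi_0\cup\Pi_1$ is a neighbour of both sets. Apply privacy to the event $\{\Delta>1/4\}$ against $\Pi_0$, and to its complement against $\Pi_1$. Adding the two inequalities would give $1\le2e^\varepsilon o(1)+2\delta$, which fails for large $m$. ∎

### A.2 Proof of Lemma 5.2

We have $\ln\mathcal L=\sum_y\ln(1+g(y))-\int g\,d\mu$, where the sum runs over the points of the process. The exponential formula for Poisson processes gives $\mathbb E_\mu\mathcal L^2=e^v$.

The means of $\ln\mathcal L$ under the two laws are

$$\int(\ln(1+g)-g)\,d\mu\qquad\text{and}\qquad\int((1+g)\ln(1+g)-g)\,d\mu .$$

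Both are $O(v)$ in absolute value. Under either law the variance is $O(v)$, and each point contributes at most $2b$ in absolute value. Bernstein's inequality for Poisson sums gives the tail bound.

In the special case, $v\le200T/c^2$. The bound is then at most $\varepsilon/20$ by Assumption 3.3. ∎

### A.3 Proof of Lemma 5.3

(1) We have $\theta\ge C_0\Lambda/\varepsilon'$, so the threshold offset is at most $\theta/4$. Except with probability $(L+1)e^{-C_0\Lambda/16}\le0.01$, every Laplace variable has absolute value at most $\theta/4$. All $2\theta$-stable prefixes then pass.

(2) Cut logs form a Poisson process of mass at most $T$. By (F1) and Lemma 5.2, cutting the logs of $\Pi^+$ with the rule of $\Pi$ is an $\approx_{\varepsilon/20}$ step. Truncation changes a cut only if the first prefix with count below $\theta$ passes. By (F2), this happens for some trajectory with probability at most $T\delta'\le\delta/100$.

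(3) The probability of cutting at $\kappa$ depends only on the counts of prefixes of length at most $\kappa+1$. It is therefore a function of the label, and does not depend on the author. Let $\lambda$ combine this probability with the initial distribution, the transition kernels and counting measure on actions. A label of expert $j$ then has law $w_j\lambda$.

The prefix in a label has count at least $\theta$. This includes the empty prefix, since $|\Pi|\ge\theta$. One more action multiplies each term of the count by at least $p$, so $W\ge p\theta=c$. ∎

### A.4 Proof of Theorem 5.4

**Instance.** Put

$$H=\Big\lfloor\frac1{24p}\Big\rfloor,\qquad d=\Big\lfloor\log_2\frac m{64\theta}\Big\rfloor,\qquad M=2^dH=\Theta(m/c).$$

Assumption 3.3 gives $1\le d\le H$, $3H\le L$ and $T2^{-H}\le m^{-2}$.

The actions are 0 and 1. The initial state $x$ is uniform on $[m^7]$. Each later state records $x$ and all earlier actions. For every $x$, an expert has a *script* in $\{0,1\}^L$. At each time it plays the corresponding letter with probability $1-p$.

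There are $\lfloor m/8\rfloor$ *passive* experts. Their scripts are $u0^{L-d}$, with the words $u\in\{0,1\}^d$ spread as evenly as possible. Each word is used at least $8\theta-1$ times. Hence every prefix with actions $u0^{\ell-1}$, where $\ell\le H$, has count at least $(8\theta-1)(1-p)^{2H}\ge2\theta$.

The other experts are *active*. Each active expert $i$ draws a uniform tag $z_i\in\{0,1\}^H$. For each $x$ it also draws a uniform signature $(u,\ell)\in\{0,1\}^d\times[H]$. All draws are independent. Its script at $x$ is

$$u\;0^{\ell-1}\,1\,0^{H-\ell}\;z_i\;0^{L-d-2H}.$$

A prefix *matches* $i$ if its actions equal $u0^{\ell-1}$ or begin with $u0^{\ell-1}1$, where $(u,\ell)$ is the signature of $i$ at its initial state. A fixed prefix is compatible with at most one of the $M$ signatures.

**Choosing a target.** Call a trajectory *faithful* if it follows its script for the first $3H$ steps. This has probability at least $7/8$. Let $Y_i$ count the faithful trajectories of $i$ whose longest $2\theta$-stable prefix is released in full. Averaging also over scripts, usefulness gives

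$$\sum_{i\text{ active}}\mathbb EY_i\ge T/2-T/8-T/8=T/4 .$$

Fix an active $i$ with $\mathbb EY_i\ge N/4$. Since $\mathbb EY_i^2\le2N^2$, Cauchy–Schwarz gives $\Pr[Y_i\ge N/8]\ge1/128$.

Let $F_j$ count the trajectories of expert $j$ that have $0<\kappa<L$ and whose released prefix matches $i$. The first state of a tail records its prefix, so $F_j$ is a function of $U_j$. The sum $\sum_jF_j$ is a function of $D_{\rm stable}$.

Let $\mathcal T$ be the event that $D_{\rm stable}$ contains a full trajectory with $z_i$ in the tag positions. Every trajectory counted by $Y_i$ either causes $\mathcal T$ or is counted by $F_i$. So the event $\mathcal S=\mathcal T\cup\{F_i\ge N/8\}$ has probability at least $1/128$ under $\Pi$.

**Removing the target.** The run on $\Pi'=\Pi\setminus\{\pi_i\}$ is independent of the scripts of $i$. Thus $\mathcal T$ has probability at most $T2^{-H}\le m^{-2}$ in that run.

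All initial states are distinct except with probability $T^2/m^7\le m^{-3}$. Given such a run, its prefixes match $i$ independently, each with probability at most $1/M$. Put

$$B=6N/M+5\Lambda\le N .$$

Comparing each $F_j$ with a $\mathrm{Poisson}(N/M)$ variable shows that $\mathcal B=\mathcal T\cup\{\max_jF_j>B\}$ has probability at most $m^{-2}+m^{-3}+m2^{-B}\le3m^{-2}$.

Over the random scripts, the mean of $\Pr_\Pi[\mathcal S]-m\Pr_{\Pi'}[\mathcal B]$ is therefore at least $1/256$. Fix scripts attaining at least this value. Then

$$\beta:=\Pr_\Pi[\mathcal S]\ge1/256,\qquad \Pr_{\Pi'}[\mathcal B]\le1/m .$$

**Second stage.** Given intervals $I_j$ of length $\omega$, output

$$Z=\sum_{j\ne i}\mathrm{clip}(F_j,I_j)+\xi,\qquad \xi\sim\mathrm{Lap}(\omega/\varepsilon_2).$$

This is $\varepsilon_2$-DP, and it never reads the target's tails. The transcript determines

$$\Delta=\sum_jF_j-Z=F_i+\sum_{j\ne i}\big(F_j-\mathrm{clip}(F_j,I_j)\big)-\xi .$$

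For (a), take $I_j=[0,B]$ and $\omega=B$. The sum over $j\ne i$ is always nonnegative, and it vanishes outside $\mathcal B$.

For (b), each $F_j$ is Poisson under both expert sets. Let $\mu_j$ be its mean under $\Pi'$. Since $\Pr_{\Pi'}[F_j>B]\le1/m$, Chebyshev's inequality forces $\mu_j\le2B$. By (F1), for $j\ne i$ the mean under $\Pi$ differs from $\mu_j$ by at most $4B/c\le\sqrt B$. Centre $I_j$ at $\mu_j$, and let $\omega$ be a large constant times $\sqrt{B\Lambda}$. By Bernstein's inequality, the sum over $j\ne i$ vanishes with probability at least $1-1/m$ under both sets.

**Test.** Let $E=\mathcal T\cup\{\Delta\ge N/8\}$ and $\eta=\varepsilon_2N/(8\omega)$. In both cases,

$$\Pr_{\Pi'}[E]\le\frac{e^{-\eta}}2+\frac2m,\qquad \Pr_\Pi[E]\ge\frac\beta2+(1-\beta)\frac{e^{-\eta}}2-\frac1m .$$

If the transcript is $(\varepsilon,\delta)$-private, then $\beta(1-e^{-\eta})/2\le\varepsilon e^{-\eta}+8/m$. Hence

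$$e^{-\eta}(1+512\varepsilon)\ge1-4096/m,$$

and so $\eta=O(\varepsilon+1/m)=O(\varepsilon)$. This gives $\Gamma=\Omega(N/\omega)$. Substituting the two values of $\omega$ proves (a) and (b). ∎

### A.5 Proof of Theorem 5.5

Work with the truncated rule of $\Pi$. We transform the cut logs of $\Pi^+$ into cut logs indexed by $\Pi$, with two properties.

- Except with probability $\delta/100$, the multiset $D_{\rm stable}$ is unchanged and at most $r$ experts' logs change.
- The resulting law is $\approx_{\varepsilon/20}$ the true law for $\Pi$.

By group privacy, the first property gives an $\approx_{r\varepsilon_2}$ step between transcripts. Chaining with Lemma 5.3(2) shows that $\varepsilon_2=\varepsilon/(2r)$ suffices. Hence $\Gamma\le2r$.

We move labels from expert 0 to other experts. When a label moves to $j$, we redraw the rest of its trajectory using $\pi_j$. Given its label, every trajectory of $j$ then has the correct conditional law. It is therefore enough to compare laws of labels.

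**The bound $O(N)$.** Move each label $y$ independently to $j$ with probability $w_j(y)/W(y)$. The resulting processes are independent Poisson, with intensities $Nw_j(1+w_0/W)\lambda$. Since $w_0/W\le1/c$, Lemma 5.2 applies. At most $r=1+6N$ experts change, except with probability $2^{-6N}\le\delta/100$.

**The bound $O(\Lambda^2\sqrt{T/c})$.** We may assume $N\ge m/c$, since otherwise $N\le\sqrt{T/c}$. For $j\in\Pi$, define

$$a_j=\int\frac{w_0w_j}W\,d\lambda,\qquad q_j=\frac12\Big(a_j+\frac1{|\Pi|}\Big).$$

Both sequences sum to one. Also $q_j\ge1/(2m)$ and $q_j^2\ge a_j/m$.

Set $\alpha=\sqrt{c/T}/(C_1t)$, where $C_1$ is a large constant fixed before $C_0$. Since $N\ge m/c$, we have $\alpha m/c\le1/(C_1t)$.

Run $r_0=\lceil t/\alpha\rceil$ rounds. Assumption 3.3 gives $r_0\le T$. In round $h$, draw $j_h\sim q$ independently. Move each remaining label $y$ of expert 0 to $j_h$, independently, with probability

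$$\frac{\alpha\,w_{j_h}(y)}{q_{j_h}W(y)}\le\frac{2\alpha m}c\le1 .$$

Averaged over $j_h$, this probability is exactly $\alpha$. So some label remains at the end with probability at most $Ne^{-t}\le\delta/100$. Delete any that remain. The first property holds with $r=r_0+1=O(\Lambda^2\sqrt{T/c})$.

*One round.* Condition on $j_1,\dots,j_{h-1}$. The remaining labels form a Poisson process with intensity $Nu\lambda$, for some $0\le u\le w_0$. They are independent of the labels already moved and of the original labels of $\Pi$.

Adding only the labels of round $h$ to the original labels gives the likelihood ratio

$$\mathcal L=\sum_jq_j\mathcal L_j .$$

Here $\mathcal L_j$ is the ratio in Lemma 5.2 for $\mu_j=Nw_j\lambda$ and $g_j=\alpha u/(q_jW)$. Under the original law, the $\mathcal L_j$ are independent with mean one. Using $u^2\le w_0$ and $W\ge c$, their parameters satisfy

$$b_j=\frac\alpha{q_jc}\le\frac2{C_1t},\qquad v_j\le\frac{N\alpha^2a_j}{c\,q_j^2}\le\frac{\alpha^2T}c=\frac1{(C_1t)^2}.$$

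By Lemma 5.2, $|\mathcal L_j-1|\le\gamma_j$ for some $\gamma_j=O(\sqrt{v_jt}+b_jt)$, except with probability $2e^{-t}$ under either of the two laws that $\mathcal L_j$ compares.

The mean of $(\mathcal L_j-1)\mathbf 1\{|\mathcal L_j-1|\le\gamma_j\}$ is the difference of those two exceptional probabilities. Its absolute value is thus at most $2e^{-t}$. Moreover, since $c\le m\le T$,

$$\sum_jq_j^2\gamma_j^2=O\Big(\alpha^2\Big(\frac{Nt}c+\frac{mt^2}{c^2}\Big)\Big)=O\Big(\frac{\alpha^2t^2T}{c^2}\Big).$$

Hoeffding's inequality now gives

$$|\mathcal L-1|\le\varepsilon_0:=O(\alpha t^{3/2}\sqrt T/c)+2e^{-t},$$

except with probability $(2m+2)e^{-t}$ under the original law.

We have $\mathbb E\mathcal L^2\le\max_je^{v_j}\le e$. By Cauchy–Schwarz, the exceptional probability under the new law is $O(\sqrt m\,e^{-t/2})$. The two laws are therefore $(2\varepsilon_0,O(\sqrt m\,e^{-t/2}))$-close.

*All rounds.* Adding the independent labels of earlier rounds preserves this closeness, and so does averaging over $j_1,\dots,j_{h-1}$. Chaining the $r_0$ rounds gives a first parameter of

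$$2r_0\varepsilon_0=O(t^{5/2}\sqrt T/c+Te^{-t})\le\varepsilon/20$$

and a second parameter of $O(T^{3/2}e^{-5\Lambda})\le\delta/100$. This proves the second property. ∎

### A.6 Proof of Theorem 5.6

**Usefulness.** By Lemma 5.3 and (F2), with probability at least $0.98$ a trajectory's cut reaches the end of its longest $2\theta$-stable prefix and its label has $W(y)\ge c$. In that case $W(y)/G\ge100t$.

The author contributes at most 1 to $W_S(y)$. The other experts contribute independent terms in $[0,1]$, with total mean at most $W(y)/G$. By Chernoff's bound, $W_S(y)\le5W(y)/(4G)$ except with probability $e^{-t}$. Then $\rho\ge0.6$, so the overall success probability exceeds $1/2$.

**Privacy.** By Lemma 5.3(2), we may cut both sets of logs with the truncated rule of $\Pi$. Each run still performs its own balancing step. Draw one group assignment for $\Pi^+$ and use it in both runs. Let $S_0$ be the group of expert 0. Below, $W$ and $W_S$ omit expert 0.

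Define the *view* to consist of:

- the group assignment;
- the cut logs and keep decisions of all experts outside $S_0$;
- the kept labels from $S_0$, without authors.

Given the assignment, the rest of the view is a Poisson process. We compare its intensities in the two runs.

Outside $S_0$, adding expert 0 multiplies $\rho$ by a factor in $[1,1+1/c]$. Since $\rho\le0.9$, it multiplies $1-\rho$ by a factor in $[1-9/c,1]$.

Inside $S_0$, the intensity under $\Pi$ is $N\min\{0.9W_{S_0},3W/(4G)\}\lambda$. Under $\Pi^+$, both $W_{S_0}$ and $W$ increase by $w_0$. Wherever $W_{S_0}\ge5W/(6G)$, the two intensities are exactly

$$\frac{3N}{4G}\,W\lambda\qquad\text{and}\qquad\frac{3N}{4G}\,(W+w_0)\lambda .$$

Their ratio lies in $[1,1+1/c]$.

For each label, Chernoff's bound shows that the condition fails with probability at most $e^{-W/(72G)}\le e^{-t}$. Using the displayed intensities everywhere thus adds at most $Te^{-t}$ points in expectation. This changes each law by at most $Te^{-t}$ in total variation. By Lemma 5.2, the two views are $\approx_{\varepsilon/20}$.

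Except with probability $2^{-6m/G}\le\delta/100$, we have $|S_0|\le r:=1+6m/G$. In each run, erase the tails of $S_0$ before calling the second stage. By group privacy, this is an $\approx_{r\varepsilon_2}$ step. After the erasure, both transcripts are the same randomized function of the view.

Chaining all the steps gives $(2r\varepsilon_2+\varepsilon/10,\ \delta)$-privacy when $\varepsilon_2\le\varepsilon/(4r)$. Hence $\Gamma\le4r=O(\Lambda m/c)$. ∎
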